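\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\PR}{\mathcal P}
\newcommand{\MR}{\mathcal M}
\newcommand{\FR}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\mo}[1]{\langle #1\rangle}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remarks}[Theorem]{Remarks}

\begin{document}

\title{Sharp H\"older exponents for the gradient of the value of a zero-sum game with a privately observed Brownian motion.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the regularity of the value $V(t,m)$ of the zero-sum game of Gensbittel and Rainer, in which one player privately observes a Brownian motion with initial law $m$. Payoffs are bounded and Lipschitz and satisfy Isaacs' condition. If the Hamiltonian is displacement semiconcave, then $V$ is differentiable in the sense of Lions at every $m$. Its gradient is H\"older continuous in $L^2$, with exponent $1/3$ in the measure and $1/4$ in time. We construct a game with a smooth Hamiltonian for which neither exponent can be increased. The underlying one-sided estimate, of order $4/3$, needs no semiconcavity, and its order is attained by a $2\times3$ game.
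\end{abstract}

\noindent{\bf A.M.S. classification:} 91A23, 91A27, 49N70, 49N60, 35R15

\section{Introduction.}

This paper concerns a zero-sum game with asymmetric information introduced by Gensbittel and Rainer \cite{GR}. A Brownian motion $B$ in $\R^d$ starts at time $t$ with law $m$. Player 1 watches it, while player 2 sees only the actions played. Player 1 pays his opponent $\int_t^Tf(s,B_s,u_s,v_s)ds$, where $f$ is bounded and Lipschitz in $(s,x)$. Under Isaacs' condition, the values of the time-discretized games converge to
\begin{equation}\label{defV}
V(t,m)=\inf_{M\in\MR(t,m)}\E\int_t^TH(s,M_s)\,ds .
\end{equation}
Here $H$ is the value of the one-shot game in which nobody is informed, and $\MR(t,m)$ is the set of belief processes that player 1 can induce. The main theorem of \cite{GR} identifies $V$ as the largest bounded continuous function, convex in $m$ and zero at time $T$, which satisfies
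\begin{equation}\label{hj}
\partial_tV+\frac12\int_{\R^d}\mathrm{div}[D_mV](t,m,x)\,m(dx)+H\ge0
\end{equation}
in the viscosity sense. The derivatives in \eqref{hj} thus fall on test functions. We ask how far this can be improved, that is, how regular $V$ itself is.

Our first result is that the Brownian motion regularizes the value. Write $[X]$ for the law of $X$. For every game as above,
\begin{equation}\label{intro43}
V(t,[X+Z])+V(t,[X-Z])-2V(t,[X])\ge -C\|Z\|_2^{4/3}.
\end{equation}
Suppose also that $X\mapsto H(t,[X])$ is semiconcave on $L^2$, uniformly in $t$. This is the case when $H$ is smooth with bounded derivatives. Then $D_mV$ exists at every measure in the sense of Lions, and $DV(t,X)=D_mV(t,[X],X)$ satisfies
\begin{equation}\label{intro13}
\|DV(t,X)-DV(t',X')\|_2\le C\big(\|X-X'\|_2^{1/3}+|t-t'|^{1/4}\big).
\end{equation}
The constants do not depend on the dimension.

Our main result is that these exponents are optimal. A game with two rows and three columns attains the order $4/3$ in \eqref{intro43}. Moreover, smoothness of the data does not help. We construct a single one-dimensional game, with a smooth Hamiltonian, for which neither exponent in \eqref{intro13} can be increased, even locally. In this game $x\mapsto D_mV(0,m,x)$ satisfies no H\"older estimate that is uniform in $m$, and $V$ does not belong to the class of test functions of \cite{GR}. The loss is due to the convexity constraint alone: without it, the equation associated with \eqref{hj} has a smooth solution.

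The exponent has a simple interpretation. Suppose that player 1 must make an announcement, and that postponing it by $\tau$ costs $\tau$. With a small probability $a$, the state starts at a point where he does not yet know which announcement he prefers. Waiting then gains $a\sqrt\tau$, and the balance is at $\tau=a^2$. Moving this mass $a$ by $\pm a$ at the outset spares him the wait. The displacement has $L^2$ norm $a^{3/2}$ and is worth $a^2=(a^{3/2})^{4/3}$. The difficulty is to prevent player 1 from waiting only in the rare states, which would cost him almost nothing.

\medskip
Games with incomplete information go back to Aumann and Maschler \cite{AM}, and in continuous time to Cardaliaguet \cite{C07}, who related them to obstacle problems in \cite{C09}. A privately observed finite Markov chain is treated by Cardaliaguet, Rainer, Rosenberg and Vieille \cite{CRRV}. A hidden state with a continuum of values, fixed in time, is treated by Cardaliaguet and Rainer \cite{CR} and by Cox, K\"allblad, Larsson and Svaluto-Ferro \cite{CKLS}. In the static problem, Dworczak and Kolotilin \cite{DK} show that the concave envelope of a Lipschitz function of the measure has supergradients. We know of no earlier result on the differentiability of \eqref{defV}.

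The closest regularity results suggest the exponent $1$. On $\R^n$, convex envelopes of $C^{1,1}_{\rm loc}$ functions are $C^{1,1}_{\rm loc}$ under a growth condition (Griewank and Rabier \cite{GrR}, Kirchheim and Kristensen \cite{KK}). Mean field control problems with smooth displacement convex data have $C^{1,1}$ values (Gangbo and M\'esz\'aros \cite{GM}). Without convexity, Cardaliaguet and Souganidis \cite{CSo} obtain smoothness on a dense open set. For optimal stopping in Hilbert spaces, Bolli and Ferrari \cite{BF} derive differentiability from a smoothing transition semigroup; the flow in \eqref{hj} is deterministic on the space of measures and has no such property. Two ideas that we use are borrowed. One is the classical fact that semiconcavity and semiconvexity together give differentiability \cite{CS}. The other is that the heat flow makes a value function regular for weaker distances, as in Daudin, Delarue and Jackson \cite{DDJ}.

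Two questions are left open. Our smooth example excludes every exponent above $1/3$, but not a smaller gain such as a logarithmic one. Also, our examples are built near atomic laws, and we do not know whether $V$ is more regular near a fixed smooth positive density.

Section \ref{model} fixes the notation and recalls what we need from \cite{GR}. The estimates \eqref{intro43} and \eqref{intro13} are proved in Section \ref{reg}, and the two examples are built in Section \ref{opt}.

\section{Setting: notation and known facts.}\label{model}

\subsection{The game and its value}

Let $\PR_q$ be the set of probability measures on $\R^d$ with a finite $q$th moment, and $d_q$ the Wasserstein distance. We write $m(\psi)=\int\psi\,dm$. Convolution with the Gaussian law $\mathcal N(0,\varepsilon I)$ is denoted by $P_\varepsilon$, for measures and for functions.

A \emph{game} consists of compact metric spaces $\mathbb U,\mathbb V$ and a bounded continuous function $f$ on $[0,T]\times\R^d\times\mathbb U\times\mathbb V$, Lipschitz in $(t,x)$ uniformly in $(u,v)$, which satisfies Isaacs' condition
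\[
H(t,m):=\inf_u\sup_v m\big(f(t,\cdot,u,v)\big)=\sup_v\inf_u m\big(f(t,\cdot,u,v)\big).
\]
We fix $L$ such that $|H|\le L$ and $|H(t,m)-H(t',m')|\le L(|t-t'|+d_1(m,m'))$.

For $m\in\PR_2$, the set $\MR(t,m)$ consists of the c\`adl\`ag processes $(M_s)_{s\in[t,T]}$ in $(\PR_1,d_1)$ such that
\[
\E M_t=m,\qquad \E[M_{s'}\mid\FR^M_s]=P_{s'-s}M_s\quad(t\le s\le s'\le T).
\]
Here $\FR^M$ is the usual augmentation of the filtration of $M$. These conditions imply $\E M_s=P_{s-t}m$. We put $J(M)=\E\int_t^TH(s,M_s)ds$ and define $V$ by \eqref{defV}, with $V(t,\cdot)=0$ for $t\ge T$. The cost of revealing nothing is
\[
U_0(t,m)=\int_t^TH(s,P_{s-t}m)\,ds\ \ge V(t,m).
\]
We use three facts from \cite{GR}: Proposition 3.3, the first part of the proof of Proposition 4.7, and Proposition 3.6.

\begin{Proposition}[\cite{GR}]\label{known}\
\begin{enumerate}
\item $V$ is convex in $m$.
\item If $t+\varepsilon\le T$, then $V(t,m)\le\int_t^{t+\varepsilon}H(s,P_{s-t}m)ds+V(t+\varepsilon,P_\varepsilon m)$.
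\item Let $M\in\MR(t,m)$ and $t=t_1<\dots<t_N=T$. Let $B$ be a Brownian motion with $[B_t]=m$, and let $(\zeta_i)$ be independent uniform variables on $[0,1]$, independent of $B$. There is a sequence $(M'_i)_{i<N}$, with the law of $(M_{t_i})_{i<N}$, such that $M'_i$ is a measurable function of $(B_{t_j},\zeta_j)_{j\le i}$ and is the conditional law of $B_{t_i}$ given $(M'_1,\dots,M'_i)$.
\end{enumerate}
\end{Proposition}

\subsection{Second differences and the Lions derivative}

Let $L^2$ be the space of square integrable $\R^d$-valued variables on a standard atomless probability space, with scalar product $(\cdot,\cdot)$. For a function $F$ of $(t,m)$ and $X,Z\in L^2$, set
\[
\Delta^2_ZF(t,X)=F(t,[X+Z])+F(t,[X-Z])-2F(t,[X]).
\]
This depends only on the joint law of $(X,Z)$. If $X\mapsto F(t,[X])$ is continuously Fr\'echet differentiable, we denote its gradient by $DF(t,X)$. By a theorem of Lions \cite[Section 5.2]{CD}, there are then functions $D_mF(t,m,\cdot)\in L^2(m)$ such that $DF(t,X)=D_mF(t,[X],X)$. In particular, $DF(t,X)$ is a function of $X$.

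We call $H$ \emph{displacement semiconcave} if, for some $K\ge0$,
\begin{equation}\tag{S}
\Delta^2_ZH(t,X)\le K\|Z\|_2^2\qquad\text{for all }t,X,Z .
\end{equation}
We call $H$ \emph{smooth} if it has bounded continuous derivatives of all orders in $t$, in $m$ (in the sense of $\delta/\delta m$), and in the space variables of these derivatives. In that case the second derivative of $\theta\mapsto H(t,[X+\theta Z])$ is bounded by $C\|Z\|_2^2$. Hence (S) holds, and also
\begin{equation}\label{U0}
|\Delta^2_ZU_0(t,X)|\le C\|Z\|_2^2 .
\end{equation}

\section{Differentiability of the value function}\label{reg}

We state the two results of this section.

\begin{Theorem}\label{semiconvex}
For every game, every $t\in[0,T]$ and all $X,Z\in L^2$,
\[
\Delta^2_ZV(t,X)\ge-3LT^{2/3}\|Z\|_2^{4/3}.
\]
\end{Theorem}

\begin{Theorem}\label{holder}
Assume \textup{(S)}.
\begin{enumerate}
\item The map $X\mapsto V(t,[X])$ is Fr\'echet differentiable on $L^2$, and \eqref{intro13} holds with a constant depending only on $L,K,T$.
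\item For $2\le q\le\infty$, we have $|\Delta_Z^2V(t,X)|\le C\|Z\|_q^{2q/(q+1)}$, where $C$ depends only on $L,K,T,d$. For $q=\infty$ the exponent is $2$.
\end{enumerate}
\end{Theorem}

Thus the quadratic bound that one expects from an obstacle problem does hold when displacements are measured in $L^\infty$. Section \ref{opt} shows that it fails in every $L^q$ with $q<\infty$.

\subsection{Moving the initial state and the initial time}

\begin{Lemma}\label{move}
We have $|V(t,m)-V(t,m')|\le LT\,d_1(m,m')$. Under \textup{(S)}, we also have $\Delta_Z^2V(t,X)\le KT\|Z\|_2^2$.
\end{Lemma}

\begin{proof}
Fix $(X,Z)$, a process $M\in\MR(t,[X])$ and a partition $t=t_1<\dots<t_N=T$. On an extension of the probability space, let $B=X+W$, where $W$ is a Brownian motion with $W_t=0$, and take $W$, $(\zeta_i)$ and $(X,Z)$ independent. Let $(M_i')$ be given by Proposition \ref{known}(3). Put $\GG_s=\sigma(M'_i: i<N,\ t_i\le s)$. For $e\in\{-1,0,1\}$, let $M^e_s$ be the conditional law of $B_s+eZ$ given $\GG_s$.

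The increments of $W$ after time $s$ are independent of $\GG_s\vee\sigma(B_s,Z)$. Therefore $M^e_s=P_{s-t_i}M^e_{t_i}$ on $[t_i,t_{i+1})$, and $\E[M^e_{s'}\mid\GG_s]=P_{s'-s}M^e_s$ for $s\le s'$. Since $\GG$ is right-continuous, the tower property gives $M^e\in\MR(t,[X+eZ])$.

Apply the Lipschitz property of $H$, and (S) when it is assumed, to the conditional law of $(B_s,Z)$ given $\GG_s$. After integration we get
\begin{align*}
V(t,[X+Z])&\le J(M^0)+LT\|Z\|_1,\\
V(t,[X+Z])+V(t,[X-Z])&\le 2J(M^0)+KT\|Z\|_2^2 .
\end{align*}
For $s\in[t_i,t_{i+1})$, the variable $M^0_s$ has the law of $P_{s-t_i}M_{t_i}$. As the mesh goes to zero, the latter tends to $M_s$ at every continuity time of $M$. Hence $J(M^0)\to J(M)$ by bounded convergence. Take the infimum over $M$ and, for the first claim, over couplings of $m$ and $m'$.
\end{proof}

\begin{Lemma}\label{wait}
For all $(t,m)$ and $\varepsilon>0$,
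\begin{align}
|V(t,m)-V(t+\varepsilon,P_\varepsilon m)|&\le L\varepsilon,\label{w1}\\
|V(t,m)-V(t+\varepsilon,m)|&\le L(1+T)\varepsilon.\label{w2}
\end{align}
\end{Lemma}

\begin{proof}
If $t+\varepsilon\ge T$, both follow from $|V(t,m)|\le L(T-t)$. Let $t+\varepsilon<T$ and $M\in\MR(t,m)$. The restriction of $M$ to $[t+\varepsilon,T]$ belongs to $\MR(t+\varepsilon,P_\varepsilon m)$, so $J(M)\ge V(t+\varepsilon,P_\varepsilon m)-L\varepsilon$. With Proposition \ref{known}(2), this gives \eqref{w1}.

The shifted process $(M_{s-\varepsilon})_{s\in[t+\varepsilon,T]}$ belongs to $\MR(t+\varepsilon,m)$, and its cost differs from $J(M)$ by at most $L(1+T)\varepsilon$. Every element of $\MR(t+\varepsilon,m)$ arises in this way: shift it back and continue it by the heat flow. This gives \eqref{w2}.
\end{proof}

\subsection{Proof of the estimates}

Throughout this subsection, $m=[X]$ and $\mu=\frac12([X+Z]+[X-Z])$. By convexity,
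\begin{equation}\label{cvx}
\Delta_Z^2V(t,X)\ge2\big(V(t,\mu)-V(t,m)\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{semiconvex}]
Let $\psi$ be $1$-Lipschitz and let $e$ be a unit vector. Putting one derivative on $\psi$ and one on the Gaussian kernel gives $|\partial_e^2P_\varepsilon\psi|\le\varepsilon^{-1/2}$. By Taylor's formula and Kantorovich duality,
\[
d_1(P_\varepsilon\mu,P_\varepsilon m)\le\frac{\|Z\|_2^2}{2\sqrt\varepsilon}.
\]
Combining \eqref{cvx}, \eqref{w1} and Lemma \ref{move} at time $t+\varepsilon$, we obtain
\[
\Delta_Z^2V(t,X)\ge-4L\varepsilon-LT\varepsilon^{-1/2}\|Z\|_2^2 .
\]
Choose $\varepsilon=\frac14(T\|Z\|_2^2)^{2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{holder}]
1) By Lemma \ref{move}, the map $X\mapsto V(t,[X])-\frac{KT}2\|X\|_2^2$ is continuous and midpoint concave. It is therefore concave and has a supergradient at every point. So for each $X$ there is $Y\in L^2$ such that
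\begin{equation}\label{super}
R(X,Z):=V(t,[X+Z])-V(t,[X])-(Y,Z)\le\tfrac{KT}2\|Z\|_2^2\qquad\text{for all }Z .
\end{equation}
Since $R(X,Z)=\Delta^2_ZV(t,X)-R(X,-Z)$, Theorem \ref{semiconvex} gives $|R(X,Z)|\le C\|Z\|_2^{4/3}$ for $\|Z\|_2\le1$. Hence $DV(t,X)$ exists and equals $Y$. As $V$ is Lipschitz, the bound on $R$ extends to all $Z$. Now
\[
\big(DV(t,X')-DV(t,X),Z\big)=R(X,X'-X+Z)-R(X,X'-X)-R(X',Z).
\]
Taking the supremum over $\|Z\|_2=\|X-X'\|_2$ gives the exponent $1/3$. Similarly, \eqref{w2} gives
\[
\big(DV(t,X)-DV(t',X),Z\big)\le C|t-t'|+C\|Z\|_2^{4/3}.
\]
The supremum over $\|Z\|_2=|t-t'|^{3/4}$ gives the exponent $1/4$.

2) Suppose first that $|Z|\le\rho$ a.s. The upper bound $\Delta^2_ZV\le KT\rho^2$ is in Lemma \ref{move}. For the lower bound, put $\varepsilon=\pi\rho^2/2$. We may assume that the space carries a standard Gaussian vector $G$, independent of $(X,Z)$, and a sign $\xi\in\{-1,1\}$ with
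\[
\E[\xi\mid X,Z,G]=\rho^{-1}|Z|\,\mathrm{sgn}(Z\cdot G).
\]
Then $\xi$ is uniform given $(X,Z)$, so $[X+\xi Z]=\mu$. Moreover $\E[\sqrt\varepsilon\,G\mid X,Z,\xi]=\xi Z$. Apply \eqref{super} at the point $X+\xi Z$, with increment $\sqrt\varepsilon\,G-\xi Z$. The linear term vanishes, because the gradient is a function of $X+\xi Z$. Thus
\[
V(t,P_\varepsilon m)\le V(t,\mu)+\tfrac{KT}2d\,\varepsilon .
\]
Lemma \ref{wait} gives $V(t,P_\varepsilon m)\ge V(t,m)-L(2+T)\varepsilon$. With \eqref{cvx}, we obtain $|\Delta^2_ZV|\le C\rho^2$, which is the case $q=\infty$.

For $q<\infty$, apply this to $Z\mathbf 1_{|Z|\le\rho}$ and use the Lipschitz bound for the remainder:
\[
|\Delta^2_ZV(t,X)|\le C\rho^2+2LT\rho^{1-q}\|Z\|_q^q .
\]
Choose $\rho=\|Z\|_q^{q/(q+1)}$.
\end{proof}

As an application, \eqref{hj} holds without test functions on a dense set of measures, after an integration by parts.

\begin{Corollary}
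Assume \textup{(S)}. Let $m=P_\delta m_0$, with $\delta>0$ and $m_0$ compactly supported, and let $\varrho$ be its density. For almost every $t\in[0,T]$,
\[
\partial_tV(t,m)-\frac12\int_{\R^d}D_mV(t,m,x)\cdot\nabla\varrho(x)\,dx+H(t,m)\ge0 .
\]
\end{Corollary}

\begin{proof}
By \eqref{w2}, $V(\cdot,m)$ is differentiable at almost every $t$. Let $\varrho_\varepsilon$ be the density of $P_\varepsilon m$. It solves the continuity equation with velocity $b_\varepsilon=-\frac12\nabla\log\varrho_\varepsilon$. Since $m_0$ has compact support, this field is continuous, and Lipschitz in $x$ uniformly in $\varepsilon\in[0,1]$. Its flow carries a variable $X$ of law $m$ to a variable of law $P_\varepsilon m$, equal to $X+\varepsilon b_0(X)+o(\varepsilon)$ in $L^2$. By Theorem \ref{holder},
\[
V(t+\varepsilon,P_\varepsilon m)-V(t+\varepsilon,m)=\varepsilon\big(DV(t,X),b_0(X)\big)+o(\varepsilon).
\]
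Insert this in Proposition \ref{known}(2), divide by $\varepsilon$ and let $\varepsilon\to0$.
\end{proof}

\begin{Remarks}\
\begin{enumerate}
\item Some assumption such as (S) is needed for differentiability. If $H(t,m)=e^{t/2}|m(\sin)|$, Jensen's inequality gives $V=(T-t)H$, which is not differentiable at $\delta_0$ for $t<T$.
\item Convexity in $m$ and displacement semiconcavity do not by themselves give differentiability. The function $d_2^2(\cdot,\frac12(\delta_1+\delta_{-1}))$ has both properties, and equals $(1-|r|)^2$ at $\frac12(\delta_r+\delta_{-r})$; see also \cite{AJ}. Such kinks are removed by \eqref{w1}.
\end{enumerate}
\end{Remarks}

\section{Optimality of the exponents}\label{opt}

In this section $d=T=1$. We prove the two following theorems. The second is the main result of the paper.

\begin{Theorem}\label{finite}
There are a game with $|\mathbb U|=2$ and $|\mathbb V|=3$, whose payoffs are trigonometric polynomials in $x$, a constant $c>0$, and uniformly bounded variables $X_r,Z_r$ with $0<\|Z_r\|_2\to0$ as $r\to0$, such that
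\[
\Delta^2_{Z_r}V(0,X_r)\le-c\|Z_r\|_2^{4/3}.
\]
\end{Theorem}

\begin{Theorem}\label{main}
There is a game with a smooth Hamiltonian, and with a payoff that is $2\pi$-periodic in $x$ and $C^\infty$ in $(t,x)$, which has the following property. Let $\mathcal O$ be any $d_2$-neighbourhood of $\frac12(\delta_{\pi/2}+\delta_{-\pi/2})$. Each estimate below fails, for every constant $C$, even if all the laws involved are restricted to $\mathcal O$:
\begin{enumerate}
\item $\|DV(0,X)-DV(0,X')\|_2\le C\|X-X'\|_2^\alpha$, for any $\alpha>1/3$;
\item $\|DV(t,X)-DV(0,X)\|_2\le Ct^\alpha$, for any $\alpha>1/4$;
\item $|\Delta^2_ZV(0,X)|\le C\|Z\|_q^\alpha$, for any $q\in[2,\infty]$ and $\alpha>2q/(q+1)$;
\item $|D_mV(0,m,x)-D_mV(0,m,y)|\le C|x-y|^\alpha$ for $m$-a.e.\ $x,y\in[-1,1]$, for any $\alpha>0$.
\end{enumerate}
\end{Theorem}

\subsection{Moments that are martingales}

We extend each trigonometric polynomial $\varphi(x)=\sum c_ne^{inx}$ to
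\[
\varphi(t,x)=\sum c_ne^{n^2t/2}e^{inx},
\]
which solves $\partial_t\varphi+\frac12\partial_x^2\varphi=0$. The extension preserves parity. In a formula for $H(t,m)$ we write $\mo\varphi=m(\varphi(t,\cdot))$. Since $P_{t'-t}\varphi(t',\cdot)=\varphi(t,\cdot)$, for every $M\in\MR(\tau,m)$ the process
\[
\varphi_t:=M_t(\varphi(t,\cdot)),\qquad \tau\le t\le1,
\]
is a bounded c\`adl\`ag martingale. It is constant in time if $M_t=P_{t-\tau}M_\tau$.

If $\varphi$ vanishes to order $p$ at $x_0$, then $\partial_t^i\partial_x^j\varphi(0,x_0)=0$ whenever $2i+j<p$. Taylor's formula gives
\begin{equation}\label{flat}
|\varphi(t,x)|\le C\big(|x-x_0|+\sqrt t\,\big)^p\qquad\text{on }[0,1]\times\R .
\end{equation}
In both examples we use $k(x)=\sin x$.

\subsection{A finite game}

\begin{proof}[Proof of Theorem \ref{finite}]
Let $\phi(x)=\sin x\cos^3x$. Player 1 chooses a row and player 2 a column of
\[
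\begin{pmatrix}\phi(t,x)&-\phi(t,x)&1-2k(t,x)\\ \phi(t,x)&-\phi(t,x)&1+2k(t,x)\end{pmatrix}.
\]
Isaacs' condition holds, with $H=\max\{|\mo\phi|,\,1-2|\mo k|\}\ge0$.

For small $r>0$, put $\gamma=r\phi(r)/(1-r)\sim r^2$. Choose $y$ with $\phi(y)=\gamma$ and $\pi/2-y\sim r^{2/3}$. Let $X_r$ have law
\[
m=r\delta_0+\tfrac{1-r}2(\delta_y+\delta_{-y}).
\]
Let $Z_r=\pm r$ with equal probabilities on $\{X_r=0\}$, and $Z_r=0$ elsewhere. Then $\|Z_r\|_2^{4/3}=r^2$. Both $X_r+Z_r$ and $X_r-Z_r$ have law $m'=\frac12(\mu^++\mu^-)$, where $\mu^\pm=r\delta_{\mp r}+(1-r)\delta_{\pm y}$.

We have $\mu^\pm(\phi)=0$ and $|\mu^\pm(k)|\ge\frac12$. So the process $M_t=P_t\mu^\pm$, with a uniform random sign, costs nothing, and $V(0,m')=0$. It remains to show that $V(0,m)\ge cr^2$.

Let $\tau=\delta^2r^2$, with $\delta\in(0,1]$ to be chosen. Let $B$ be a Brownian motion with $[B_0]=m$, so that $\phi(B_0)=\gamma\,\mathrm{sgn}B_0$. By It\^o's formula,
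\[
\phi(\tau,B_\tau)-\gamma\,\mathrm{sgn}B_0=\int_0^\tau\partial_x\phi(t,B_t)\,dB_t .
\]
Given $B_0=0$, an event of probability $r$, this integral has $L^2$ norm at most $C\sqrt\tau$. Given $B_0=\pm y$, its norm is at most $C\sqrt\tau\,(r^{4/3}+\tau)$, by \eqref{flat} applied to $\phi'$ at $\pm\pi/2$. Hence its $L^1$ norm is at most $C\delta r^2$, with $C$ independent of $\delta$ and $r$. Also $k(\tau,B_\tau)-\mathrm{sgn}B_0\to0$ in $L^1$ as $r\to0$. We can therefore fix $\delta$ so that, for all small $r$,
\[
\E\big|k(\tau,B_\tau)-\gamma^{-1}\phi(\tau,B_\tau)\big|\le\tfrac18 .
\]
Let $M\in\MR(0,m)$. Since $\E M_\tau=[B_\tau]$, we get $\E|k_\tau|\le\frac18+\gamma^{-1}\E|\phi_\tau|$. The functions $\E|k_t|$ and $\E|\phi_t|$ are nondecreasing. If $\E|\phi_\tau|\ge\gamma/8$, then $J(M)\ge(1-\tau)\gamma/8$. Otherwise $\E|k_t|\le\frac14$ on $[0,\tau]$, and $J(M)\ge\tau/2$. In both cases $J(M)\ge cr^2$.
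\end{proof}

\subsection{A game with a smooth Hamiltonian}

In the finite game, the penalty $|\mo\phi|$ ties the rare states to the common ones. A smooth penalty is quadratic near its minimum and is much weaker, so we need a different mechanism.

Let $\chi(x)=-\cos x$. For $n\ge5$, let
\[
\ell^{(n)}(x)=\Big(\frac{\cos x\,(1+\cos x)}2\Big)^n,\qquad g^{(n)}(x)=\ell^{(n)}(x)\sin x .
\]
The function $\ell^{(n)}$ is even, with $|\ell^{(n)}(x)|\le\ell^{(n)}(0)=1$, and $g^{(n)}$ is odd. Both vanish to order at least $n$ at $\pm\pi/2$ and $\pi$.

Let $\beta_n$ be a $C^\infty$, $1$-Lipschitz function, supported in $(\frac34 2^{-n},\frac54 2^{-n})$, with $\beta_n(y)=y-2^{-n}$ near $2^{-n}$. These intervals are disjoint. Define
\begin{equation}\label{H}
H(t,m)=(2t-1)\mo k^2+\mo\chi^2+\sum_{n\ge5}\epsilon_n\Big(\mo{\ell^{(n)}}^2+2\mo{g^{(n)}}^2-\beta_n(\mo\chi)\,\mo k\,\mo{g^{(n)}}\Big).
\end{equation}
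The first term will penalize late revelation of $k$. The moment $\mo{\ell^{(n)}}$ measures the mass near the origin, and its square penalizes any attempt to isolate this mass. The last term rewards player 1 for correlating the side of the origin with $k$. The moment $\mo\chi$ lets the initial law select $n$ and the size of this reward.

\begin{Lemma}\label{realize}
There are $\epsilon_n>0$, with $\sum\epsilon_n\le1$, such that $H$ is smooth and is the Hamiltonian of a game whose payoff is $2\pi$-periodic in $x$ and $C^\infty$ in $(t,x)$.
\end{Lemma}

\begin{proof}
Each term of \eqref{H}, without its factor $\epsilon_n$, has the form $F(t,\mo\Phi)$. Here $F$ is $C^\infty$, and $\Phi(t,x)$ is a vector of extended trigonometric polynomials with values in a compact cube $Q$. Choose $\Lambda>0$ so that $\tilde F(t,y)=F(t,y)+\Lambda|y|^2$ is convex in $y\in Q$ for all $t\in[0,1]$. For $u,v\in Q$, consider the payoff
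\[
\tilde F(t,v)+\nabla_y\tilde F(t,v)\cdot(\Phi(t,x)-v)+\Lambda\big(|u|^2-2u\cdot\Phi(t,x)\big).
\]
It is a function of $v$ plus a function of $u$, so Isaacs' condition holds. After integration against $m$, the choices $u=v=\mo\Phi$ are optimal, and the value is $F(t,\mo\Phi)$.

Choose $\epsilon_n\le2^{-n}$ so small that the $n$th term of \eqref{H}, its payoff (both including the factor $\epsilon_n$), and their derivatives of order at most $n$ are bounded by $2^{-n}$. Take the product of the cubes as action space for each player, and add the payoffs.
\end{proof}

We now fix $p\ge5$ and let $\eta>0$ be small, depending on $p$. Constants $c,C>0$ may depend on $p$ and on the game, but on nothing else. Put
\[
a=\eta^p,\qquad r=\eta^{p-2},\qquad w=2^{-p}+\eta,\qquad b=1-a-w\ge\tfrac12,
\]
and, for $0\le\rho\le r$,
\[
m^\rho=\tfrac a2(\delta_\rho+\delta_{-\rho})+\tfrac b2(\delta_{\pi/2}+\delta_{-\pi/2})+w\,\delta_\pi .
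\]
Given an initial time $\tau\le r^2$, write $\bar\varphi=m^\rho(\varphi(\tau,\cdot))$. Odd $2\pi$-periodic functions vanish at $\pi$, so $\bar k=\bar g^{(n)}=0$. Also $\bar\chi=e^{\tau/2}(w-a\cos\rho)=2^{-p}+\eta+O(\eta^5)$. Therefore
\begin{equation}\label{sigma}
\sigma:=\beta_p(\bar\chi)\in[\eta/2,2\eta],\qquad\beta_n(\bar\chi)=0\quad(n\ne p),
\end{equation}
and
\begin{equation}\label{U0m}
U_0(\tau,m^\rho)=(1-\tau)\Big(\bar\chi^2+\sum_n\epsilon_n(\bar\ell^{(n)})^2\Big).
\end{equation}
The next two lemmas estimate the gain $U_0-V$ that player 1 draws from his information. Note that $\eta ar=\eta^{2p-1}$, whereas $a^2=\eta^{2p}$.

\begin{Lemma}\label{gain}
$U_0(0,m^r)-V(0,m^r)\ge c\,\eta^{2p-1}$.
\end{Lemma}

\begin{proof}
Let $\mu^\pm=a\delta_{\pm r}+b\delta_{\pm\pi/2}+w\delta_\pi$, and let $M_t=P_t\mu^\pm$ with a uniform random sign. Then $M\in\MR(0,m^r)$. The martingales $\chi_t$ and $\ell^{(n)}_t$ equal their means, while $k_t=\pm(b+a\sin r)$ and $g^{(n)}_t=\pm a\,g^{(n)}(r)$. We have $\int_0^1(2t-1)dt=0$, $|g^{(n)}(r)|\le r$ and $g^{(p)}(r)\ge r/2$. By \eqref{sigma} and \eqref{U0m},
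\[
J(M)-U_0(0,m^r)\le2a^2r^2-\tfrac18\epsilon_p\,\eta ar\le-c\,\eta^{2p-1}.\qedhere
\]
\end{proof}

The second lemma is the heart of the construction. It says that no belief process gains as much if the rare mass starts at the origin ($\rho=0$), or if the game starts at time $r^2$ ($\rho=r$).

\begin{Lemma}\label{nogain}
For $0\le\rho\le r$, we have $U_0(\rho^2,m^\rho)-V(\rho^2,m^\rho)\le C\eta^{2p}(\log\eta)^2$.
\end{Lemma}

\begin{proof}
Let $\tau=\rho^2$ and $M\in\MR(\tau,m^\rho)$. Write $\ell,g$ for $\ell^{(p)},g^{(p)}$. Put $t_*=2\eta^2\ge\tau$ and $\lambda=\|\ell_{t_*}\|_2$.

\smallskip\noindent
1) \emph{Reduction to a quadratic cost.} Since $|k_t|\le2$ and $\beta_n$ is $1$-Lipschitz,
\[
\big|(\beta_n(\chi_t)-\beta_n(\bar\chi))\,k_t\,g^{(n)}_t\big|\le(\chi_t-\bar\chi)^2+(g^{(n)}_t)^2 .
\]
We also have $\E\chi_t^2=\bar\chi^2+\E(\chi_t-\bar\chi)^2$, $\E(\ell^{(n)}_t)^2\ge(\bar\ell^{(n)})^2$ and $\sum\epsilon_n\le1$. Finally, \eqref{flat} gives $|\bar\ell|\le C(a+\tau^{p/2})\le Ca$. With \eqref{sigma} and \eqref{U0m}, these facts yield
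\begin{equation}\label{reduce}
J(M)-U_0(\tau,m^\rho)\ge A+\epsilon_p\int_\tau^1\E\big[\ell_t^2+g_t^2-\sigma k_tg_t\big]dt-Ca^2,
\end{equation}
where $A=\int_\tau^1(2t-1)\E k_t^2\,dt$.

Set $k_t=g_t=0$ for $0\le t<\tau$. Since $\bar k=\bar g=0$, both processes are martingales on $[0,1]$, the filtration being trivial before $\tau$. The function $\kappa(t)=\E k_t^2$ is nondecreasing and right-continuous. Integration by parts gives
\begin{equation}\label{A}
A=\int_{(0,1]}t(1-t)\,d\kappa(t)\ \ge0 .
\end{equation}
We have to bound $\Gamma(t):=\E[k_tg_t]$. For $t'\le t$, the martingale property gives $\Gamma(t)-\Gamma(t')=\E[(k_t-k_{t'})g_t]$. Hence
\begin{equation}\label{CS}
|\Gamma(t)-\Gamma(t')|\le\big(\kappa(t)-\kappa(t')\big)^{1/2}\|g_t\|_2 .
\end{equation}

\smallskip\noindent
2) \emph{At early times, $\ell$ controls $g$.} We claim that
\begin{equation}\label{gl}
\|g_t\|_2\le\sqrt t\,\big(\eta^{-1/2}\lambda+C\eta^{p-1}\big)\qquad(0<t\le t_*).
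\end{equation}
We may assume $t\ge\tau$. Let $\theta=\sqrt{t/\eta}\le\sqrt{2\eta}$ and $\psi(x)=\big(|g(t,x)|-\theta\ell(t,x)\big)_+$. Because $M_t$ is a positive measure, $|g_t|\le\theta\ell_t+M_t(\psi)$.

Let $B$ be a Brownian motion with $[B_\tau]=m^\rho$, so that $\E M_t=[B_t]$. By Jensen's inequality and $\|\ell_t\|_2\le\lambda$,
\[
\|g_t\|_2\le\theta\lambda+\|\psi(B_t)\|_2 .
\]
We bound the last term according to the starting point. If $B_\tau\in\{\pm\pi/2,\pi\}$, we use $\psi\le|g|+|\ell|$ and \eqref{flat}. The conditional $L^2$ norm of $\psi(B_t)$ is then at most $Ct^{p/2}\le C\sqrt t\,\eta^{p-1}$.

Suppose now that $B_\tau=\pm\rho$. Since $g$ is odd, $|g(t,x)|\le C_1|x|$ for some $C_1\ge1$. If $|x|\le\theta/(2C_1)$, then $\ell(t,x)\ge\frac12$ for small $\eta$, so $\psi(x)=0$. For all other $x$, we have $\psi(x)\le C_1|x|+C\theta\le C|x|$. Thus $\psi(x)\le C|x|\,(|x|/\theta)^{2p}$ everywhere. As $\rho\le\sqrt t$, we have $|B_t|\le\sqrt t\,(1+|G|)$ with $G$ standard Gaussian. The conditional $L^2$ norm of $\psi(B_t)$ is therefore at most $C\sqrt t\,(\sqrt t/\theta)^{2p}=C\sqrt t\,\eta^p$. This proves \eqref{gl}.

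\smallskip\noindent
3) \emph{The correlation before $t_*$.} Let $0<t\le t_*$. By \eqref{A}, $\kappa(t)-\kappa(t/2)\le4A/t$. In \eqref{CS} and \eqref{gl} the powers of $t$ then cancel:
\[
|\Gamma(t)-\Gamma(t/2)|\le2\sqrt A\,\big(\eta^{-1/2}\lambda+C\eta^{p-1}\big).
\]
Apply this $j$ times, where $j=\lceil4p\log_2(1/\eta)\rceil$. Since $2^{-j}\le a^4$ and $\lambda\le C$, estimate \eqref{gl} gives $|\Gamma(2^{-j}t)|\le Ca^2$. Using $\sigma\le2\eta$, we obtain
\[
\sigma|\Gamma(t)|\le4j\sqrt A\,\big(\eta^{1/2}\lambda+Ca\big)+Ca^2\le\tfrac12A+16j^2\eta\,\lambda^2+Cj^2a^2 .
\]
For small $\eta$ we have $16j^2\eta\le\frac12$. Hence
\begin{equation}\label{early}
\sigma|\Gamma(t)|\le\tfrac12A+\tfrac12\lambda^2+Cj^2a^2\qquad(0<t\le t_*).
\end{equation}

\smallskip\noindent
4) \emph{The correlation after $t_*$.} For $t>t_*$, inequality \eqref{CS} gives
\[
\sigma|\Gamma(t)-\Gamma(t_*)|\le\E g_t^2+\eta^2\big(\kappa(t)-\kappa(t_*)\big).
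\]
By \eqref{A} and the choice of $t_*$,
\[
\eta^2\int_{t_*}^1\big(\kappa(t)-\kappa(t_*)\big)dt=\frac{t_*}2\int_{(t_*,1]}(1-t)\,d\kappa(t)\le\tfrac12A .
\]
Together with \eqref{early}, this yields
\[
\int_\tau^1\sigma\Gamma(t)\,dt\le A+\tfrac12\lambda^2+\int_\tau^1\E g_t^2\,dt+Cj^2a^2 .
\]
On the other hand, $\int_\tau^1\E\ell_t^2\,dt\ge(1-t_*)\lambda^2\ge\frac12\lambda^2$. Inserting both bounds in \eqref{reduce}, we get
\[
J(M)-U_0(\tau,m^\rho)\ge(1-\epsilon_p)A-Cj^2a^2\ge-Cj^2a^2 .
\]
As $M$ was arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{main}]
We use the game of Lemma \ref{realize}. We first take $p$ large and then let $\eta\to0$, so that all the measures $m^\rho$ lie in $\mathcal O$.

Let $[X]=m^0$. Let $Z=\pm r$ with equal probabilities on $\{X=0\}$, and $Z=0$ elsewhere. Then
\[
[X+\theta Z]=m^{|\theta|r}\quad(|\theta|\le1),\qquad\|Z\|_q=\eta^{\,p-2+p/q}.
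\]
By \eqref{U0}, $|U_0(t,m^r)-U_0(t,m^0)|\le C\eta^{3p-4}\le C\eta^{2p}$. Lemma \ref{gain}, and Lemma \ref{nogain} with $\rho=0$, now give
\begin{equation}\label{key0}
\tfrac12\Delta^2_ZV(0,X)=V(0,m^r)-V(0,m^0)\le-c\,\eta^{2p-1}.
\end{equation}
Lemma \ref{nogain} with $\rho=r$, and the inequality $V\le U_0$, give
\begin{equation}\label{key1}
V(r^2,m^r)-V(r^2,m^0)\ge-C\eta^{2p}(\log\eta)^2 .
\end{equation}

If estimate 3 held, \eqref{key0} would force $\alpha(p-2+p/q)\le2p-1$. Letting $p\to\infty$ gives $\alpha\le2q/(q+1)$.

If estimate 1 held, the identity
\[
\Delta^2_ZV(0,X)=\int_0^1\big(DV(0,X+\theta Z)-DV(0,X-\theta Z),Z\big)d\theta
\]
would give $|\Delta_Z^2V(0,X)|\le C\|Z\|_2^{1+\alpha}$. By \eqref{key0}, $\alpha\le(p+2)/(3p-4)$, which tends to $1/3$.

Subtracting \eqref{key0} from \eqref{key1} gives
\[
\int_0^1\big(DV(r^2,X+\theta Z)-DV(0,X+\theta Z),Z\big)d\theta\ge c\,\eta^{2p-1}.
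\]
If estimate 2 held, the left side would be at most $Cr^{2\alpha}\|Z\|_2$. This forces $\alpha\le(p+2)/(4p-8)$, which tends to $1/4$.

Finally,
\[
V(0,m^r)-V(0,m^0)=\frac a2\int_0^r\big(D_mV(0,m^\rho,\rho)-D_mV(0,m^\rho,-\rho)\big)d\rho .
\]
The points $\pm\rho$ are atoms of $m^\rho$. If estimate 4 held, \eqref{key0} would give $c\,\eta ar\le Car^{1+\alpha}$. This forces $\alpha\le1/(p-2)$, which tends to $0$.
\end{proof}

\begin{Remarks}\
\begin{enumerate}
\item The value of this game is not a test function in the sense of \cite{GR}. Their assumption (A3) bounds $D_x^2\frac{\delta V}{\delta m}$ on $[-1,1]$, uniformly in $m$. Integrating along the segment from $m^0$ to $m^r$ would give $|V(0,m^r)-V(0,m^0)|\le Car^2$, which contradicts \eqref{key0}.

\item To exclude one given exponent, a polynomial Hamiltonian is enough. Keep only the term $n=p$ of the sum in \eqref{H}, with $\epsilon_p=1$ and $\beta_p(y)=y-2^{-p}$ for all $y$. Then $H$ is a cubic polynomial in four moments, and the proofs of Lemmas \ref{gain} and \ref{nogain} are unchanged. So $DV(0,\cdot)$ is not $\alpha$-H\"older for any $\alpha>(p+2)/(3p-4)$.

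\item The exponents are optimal in every dimension. Let the payoff depend only on the first coordinate. The first marginal of a belief process is a one-dimensional belief process. Conversely, a one-dimensional belief process can be multiplied by the heat kernel in the other coordinates. So the value at $m\otimes\delta_0$ equals the one-dimensional value at $m$.
\end{enumerate}
\end{Remarks}

\end{document}
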